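# Nearly Optimal Point Probe Decision Trees for Classes of Well-Shaped Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image contains one polygon from a known library that is divided into *concept classes*, and we must find its class by testing points for membership in it. Known algorithms minimize the worst-case number of tests to within a factor logarithmic in the size of the library. We ask what is possible when the library consists of translated, rotated and scaled copies of fixed polygonal templates, and we obtain a polynomial-time approximation scheme. It applies to every library of *well-shaped* polygons: those whose angles are bounded away from $\pi$ and whose vertices stay a fixed fraction of the diameter away from non-incident edges. The angle condition cannot be dropped. Unless FPT = W[1], no ratio below $5/4$ is achievable in polynomial time for fat convex polygons with at most five vertices.

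## 1 Introduction

Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena [1] introduced the following recognition problem. A library $S$ of $k$ polygonal *models* is divided into color classes, and a scene contains exactly one model. A *probe* at a point reports "Hit" if that model contains the point and "Miss" otherwise. The goal is a decision tree of minimum height that determines the class.

To allow for an unknown pose, they suggest entering each shape into the library once for every possible placement. This makes $k$ very large, and their $O(\lg k)$ approximation guarantee weakens accordingly. Yet such a library has a simple geometry, and it is natural to ask whether this helps. *How close to optimal can we come for a library of posed templates?* An exact answer is out of reach, since the problem is NP-complete for translates of one square [1].

We show that one can come arbitrarily close. The reason is that a good strategy can afford to forget. After the first Hit, any $m$ answers can be traded, using $O(\lg m)$ extra probes, for a constant number of answers that imply them all. A strategy that makes this trade periodically has only polynomially many states.

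### Main Results

Let $n$ be the total number of vertices. Well-shaped polygons are defined below in terms of a parameter $\alpha$, which we regard as fixed.

- For $\alpha$-well-shaped models, a tree of height at most $1+\varepsilon$ times the optimum can be built in time $n^{O(1/\varepsilon^3)}$. The models may be non-convex, share edges, have any sizes and orientations, and belong to any number of classes (Theorem 3.1).
- If such models have a common point, the time is $n^{O(\varepsilon^{-1}\lg \varepsilon^{-1})}$, and the state of the strategy is a list of only $O(\varepsilon^{-1}\lg \varepsilon^{-1})$ answers (Theorem 3.6).
- If nearly flat corners are allowed, no ratio below $5/4$ is achievable in polynomial time unless FPT = W[1]. This holds for two classes of non-degenerate fat convex polygons with a common point and at most five vertices each (Theorem 2.1).

Under the same assumption, the last result answers negatively the question in [1] of whether optimal trees can be found in polynomial time for two classes of non-degenerate convex models with a common point.

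### Motivation

Any fixed finite set of polygonal templates, such as the glyphs of a polygonal font without holes, is well-shaped for some $\alpha$. So are all similar copies of these templates, with the same $\alpha$. Our guarantee therefore does not deteriorate as the poses are sampled more finely. Other well-shaped families are squares in arbitrary position and triangles whose angles are bounded below.

### Relation with previous work

For non-degenerate polygons, [1] achieves ratio $2\lg k$. Ratio $O(\lg k)$ is achievable for arbitrary tests [6], and is best possible in that generality unless P = NP [12]. We know of no published constant ratio for concept classes, even for unit squares.

When each model is its own class, the bounds of [2] give non-degenerate libraries a tree whose height is about the stabbing number plus $\lg k$. Stabbing fat objects has approximation schemes [4, 8], so this yields ratio $2+\varepsilon$ in that special case. With concept classes, however, the optimum may be far smaller than $\lg k$.

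We use several known tools. Lemma 3.4 is a random sampling argument in the manner of Clarkson [7]. Inferring many labels from few queries was studied by Kane, Lovett, Moran and Zhang [10]. The closest work is that of Hopkins, Kane, Lovett and Moshkovitz [9], who alternate sampling and compression to learn in bounded memory. Both papers use richer queries than point probes, and they bound the query count for a whole family rather than compete with the best tree for a given library. Dynamic programming over simple regions is standard for axis-parallel decision trees (see [11]). Lemma 3.7 is a separator argument in the style of Smith and Wormald [14] and Chan [4]. We also use the set cover algorithm of Brönnimann and Goodrich [3] and a hardness theorem of Chu et al. [5].

### Definitions and Notation

Let $S=\langle S_1,\ldots,S_c\rangle$ be a library of closed simple polygonal regions, in which models of different classes are distinct. It is *non-degenerate* if no two edges overlap in a segment.

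For $T\subseteq S$, let $h^*(T)$ be the minimum height of a tree that determines the class of a model from $T$. Let $s(T)$ be the least number of points that *stab* $T$, meaning that every model of $T$ contains one of them. Two models *agree on* a point set if they contain the same points of it. A point *splits* $T$ if it hits some but not all models of $T$.

Points in the same face of the arrangement of $S$ are equivalent as probes. Algorithms therefore need only $O(n^2)$ candidate probes, while proofs may use arbitrary points. We write $D(z,r)$ for the closed disk with center $z$ and radius $r$.

For $0<\alpha\le1$, a polygon $X$ is *$\alpha$-well-shaped* if

- **(W1)** every vertex is at distance at least $\alpha\operatorname{diam}X$ from every edge not incident to it, and
- **(W2)** every interior angle differs from $\pi$ by at least $\alpha$.

All constants, including those in exponents, may depend on $\alpha$. Some come from a compactness argument, and we do not estimate them. We assume $0<\varepsilon\le 1/2$.

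## 2 The Flat-Cornered Case

Condition (W1) makes a polygon fat, and fatness suffices for stabbing to have an approximation scheme [4]. We first show that it does not suffice for decision trees.

We use the following result [5, Theorem 1.2 and the comment after it]. Suppose we are given axis-parallel rectangles and an integer $\kappa$. We must either report correctly that no $\kappa$ axis-parallel lines meet all the rectangles, or return at most $(5/4-\delta)\kappa$ lines that do. Unless FPT = W[1], for no $\delta>0$ and no function $f$ can this be done in time $f(\kappa)$ times a polynomial.

**Theorem 2.1** *Unless FPT = W[1], for no $\delta>0$ can a tree of height at most $(5/4-\delta)h^*(S)$ be found in polynomial time. This holds even for non-degenerate libraries with two classes, whose models are convex, have a common point, have at most five vertices, and satisfy (W1) with $\alpha=1/10$.*

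**Proof.** After replacing coordinates by shifted ranks, we may assume that the rectangles have integer coordinates in $[N,2N]$, with $N\ge10$. For $0<\eta<1/(4N)$, define the triangle
$$\Delta_\eta=\{x\ge\eta,\ y\ge\eta,\ x+y\le 3N-\eta\}.$$
For a rectangle $[l,r]\times[l',r']$, define a pentagon by the inequalities
$$x+y\le 3N-\eta,\qquad y\ge \eta\,\frac{l-x}{l-\eta},\qquad y\ge\eta\,\frac{x-r}{3N-2\eta-r},$$
together with the two obtained from the last two by exchanging $x$ and $y$ and using $l',r'$. Its vertices are those of $\Delta_\eta$ and two nearly flat corners. It contains $\Delta_\eta$ and the segments $[l,r]\times\{0\}$ and $\{0\}\times[l',r']$. Since both denominators are at most $2N$, every point $(x,y)$ of the pentagon satisfies
$$y<\frac{\eta}{4N}\ \Longrightarrow\ l-\tfrac12<x<r+\tfrac12, \tag{1}$$
and symmetrically.

Let $\eta_j=(8N)^{-j}$. The library has *levels* $j=1,\ldots,2^{2\kappa+1}-1$. Level $j$ consists of one blue triangle and one red pentagon per rectangle, each model having its own value $\eta\in[\eta_j,2\eta_j)$. The bit size of the library is $2^{O(\kappa)}$ times a polynomial.

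All models contain $(N,N)$. The slope of an edge tells which inequality it comes from, and its line then determines $\eta$, so the library is non-degenerate. The vertices of a pentagon lie within $1/10$ of $(0,0)$, $(a,0)$, $(3N,0)$, $(0,3N)$, $(0,a')$, for some $a,a'\in[N,2N]$. For this limiting figure the distances in (W1) are at least $N/\sqrt2$ and the diameter is $3\sqrt2N$. Hence (W1) holds with $\alpha=1/10$, as it clearly does for the triangles.

Suppose $\kappa$ lines meet all the rectangles. Probe $(x,0)$ for each vertical line at $x$, and $(0,y)$ for each horizontal line at $y$. The model is red exactly when some probe hits, so $h^*(S)\le\kappa$.

Conversely, consider a tree of height $H\le2\kappa$. For a probe $z=(x,y)$, let $d(z)=\min(x,y,3N-x-y)$. Call $z$ *deep* for level $j$ if $d(z)\ge2\eta_j$, and *shallow* if $d(z)<2\eta_{j+1}=\eta_j/(4N)$. There is at most one level for which $z$ is neither.

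Let $\ell(z)$ be the vertical line at an integer nearest $x$ if $y\le x$, and the horizontal line at an integer nearest $y$ otherwise. A deep probe hits every model of the level. A shallow probe misses the triangle. If it hits a pentagon of the level, then $d(z)=\min(x,y)$, and by (1) the line $\ell(z)$ meets the corresponding rectangle.

Now walk down the tree, starting with all levels alive. At each probe, discard the exceptional level, if there is one. If the probe is deep for at least half of the other live levels, keep those and answer "Hit". Otherwise keep those for which it is shallow and answer "Miss".

Some level survives to the leaf, and its triangle is consistent with all the answers. Each pentagon of that level must therefore contradict an answer, which can only be a "Miss" at a shallow probe. Thus the at most $H$ lines $\ell(z)$ along the path meet all the rectangles.

An algorithm as in the theorem would consequently solve the problem of [5]. We report failure if its tree is higher than $(5/4-\delta)\kappa$, and otherwise extract the lines. □

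**Remark.** Condition (W2) alone does not suffice either. Given a graph, take a blue rectangular bar, and reserve along it disjoint rectangular teeth, one per vertex. For each edge, take a red model consisting of the bar and the two corresponding teeth. The optimal height is the size of a minimum vertex cover.

## 3 The Well-Shaped Case

From now on all models are $\alpha$-well-shaped. Our goal is the following theorem.

**Theorem 3.1** *Fix $\alpha$. Given $\varepsilon$ and a library $S$ of $\alpha$-well-shaped polygons, possibly degenerate and with any number of classes, a decision tree of height at most $(1+\varepsilon)h^*(S)$ can be constructed in time $n^{O(1/\varepsilon^3)}$.*

### 3.1 The Framework

A *wedge* is a closed region bounded by two rays from a common apex, with interior angle in $[\alpha,\pi-\alpha]\cup[\pi+\alpha,2\pi-\alpha]$.

**Lemma 3.2** *Let $X$ be $\alpha$-well-shaped.*

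*(a) Within any disk $D(z,r)$ with $r\le\frac\alpha4\operatorname{diam}X$, the polygon $X$ coincides with a wedge whose apex is at distance $O(r)$ from $z$.*

*(b) If $z\in X$ and $r\le\operatorname{diam}X$, then $X\cap D(z,r)$ contains a disk of radius $\gamma r$, where $\gamma>0$ depends only on $\alpha$.*

**Proof.** If two adjacent edges form an acute angle $\theta$, the far end of the shorter one is within $\theta\operatorname{diam}X$ of the longer one. So $\theta\ge\alpha$ by (W1), and with (W2) every angle of $X$ is a wedge angle.

By (W1), non-adjacent edges are at least $\alpha\operatorname{diam}X$ apart. If $X$ is a triangle, its inradius is at least $\frac\alpha3\operatorname{diam}X$, so the disk cannot meet all three sides. Hence the disk meets at most two edges.

If it meets two, they are adjacent, and the disk contains no vertex other than possibly their common one. The wedge at that vertex then works, and its apex is within $r+2r/\sin\alpha$ of $z$. Otherwise $X$ coincides in the disk with a halfplane, the plane or the empty set, and a right-angled wedge works. This proves (a).

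For (b), apply (a) to $D(z,\alpha r/4)$, and note that a wedge containing $z$ contains a sector of angle $\alpha$ with apex $z$. □

The next lemma is the geometric core of the paper. It is proved in Section 4.

**Lemma 3.3** *There are constants $b_0\le b$, and a rule assigning to each set $Q$ of at most $b_0$ points a set $G(Q)$ of at most $b$ points, with the following property. Let $P$ be a finite point set, and let $X$ be an $\alpha$-well-shaped polygon containing a point of $P$. Then there is $Q\subseteq P$, with $|Q|\le b_0$, such that $X$ contains a point of $G(Q)$, and every $\alpha$-well-shaped polygon that agrees with $X$ on $G(Q)$ agrees with $X$ on $P$.*

A *record* is a list of points with prescribed answers, at least one of which is "Hit". A *$B$-cell* is the set, possibly empty, of all models of $S$ consistent with a record of length at most $B$. There are $n^{O(B)}$ such cells. Lemma 3.3 has the following consequence.

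> **(C)** The models of $S$ hit by a set $P$ of $m$ points can be covered by at most $(2m+2)^b$ $b$-cells, none of which is split by a point of $P$.

Indeed, there are at most $(m+1)^b$ choices of $Q$ and at most $2^b$ choices of answers on $G(Q)$.

We next define strategies with memory $B$. Let $\mathcal C_0$ consist of the $B$-cells contained in a single class. Let $\mathcal C_{t+1}$ consist of $\mathcal C_t$ and all $B$-cells that some probe divides into two parts, each contained in a member of $\mathcal C_t$. For $T\subseteq S$, let $V(T)$ be the least $t$ such that $T$ is contained in a member of $\mathcal C_t$, or $\infty$ if there is none.

The function $V$ is monotone under inclusion. All the families $\mathcal C_t$ can be computed in time $n^{O(B)}$. Following the witnessing probes gives a decision tree for $T$ of height at most $V(T)$, with at most $k$ nonempty nodes per level. Induction on the definition gives the following rule.

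> **(V)** Let $C$ be a $b$-cell, and apply to it any probe tree of height at most $B-b$. Then $V(C)$ is at most the maximum, over the leaves, of the depth of the leaf plus the $V$-value of the set of models of $C$ that reach it.

### 3.2 The "Forgetful" Strategy

**Lemma 3.4** *There is a constant $g$ such that, for every $b$-cell $C$ and finite point set $P$, some set $R$ of at most $g$ probes has the following property. For each $X\in C$, the models that agree with $X$ on $R$ lie in a $b$-cell $C'\subseteq C$ that is split by at most half of the points of $P$ that split $C$.*

**Proof.** We may assume that $P$ is nonempty and that all its points split $C$. Form a list consisting of the points in the record of $C$, followed by $r$ independent uniform samples from $P$. Let $R$ be the union of the sets $G(Q)$, where $Q$ ranges over all choices of at most $b_0$ entries of the list.

Fix the positions of $Q$ in the list, condition on those entries, and fix answers on $G(Q)$. These answers define a set of models. If more than half of $P$ splits this set, then the probability that no sample splits it is at most $2^{b-r}$. There are at most $(b+r+1)^b2^b$ choices of positions and answers. So for a sufficiently large constant $r$ there is a sample for which none of these events occurs. We fix such a sample.

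Given $X\in C$, apply Lemma 3.3 to the list, and let $C'$ be the cell of models that agree with $X$ on the resulting $G(Q)$. No point of the record of $C$ splits $C'$, so $C'\subseteq C$. No sample splits $C'$, so at most half of $P$ does. □

**Corollary 3.5** *Let $C$ be a $b$-cell and $P$ a set of $m\ge1$ points. At most $g\lg(2m)$ probes suffice to place any model of $C$ in a $b$-cell that no point of $P$ splits. Moreover, a tree for $C$ of height at most $g\lg(2m)$ that determines all the answers on $P$ can be built in polynomial time.*

**Proof.** For the first claim, apply Lemma 3.4 at most $\lfloor\lg m\rfloor+1$ times. For the second, recolor the models according to their answers on $P$, and take $B=b+g$. Using (V) once for each application of Lemma 3.4 gives $V(C)\le g\lg(2m)$. □

**Theorem 3.6** *For a suitable $B=O(\varepsilon^{-1}\lg\varepsilon^{-1})$, every $b$-cell $C$ of an $\alpha$-well-shaped library satisfies $V(C)\le(1+\varepsilon)h^*(C)$. In particular, this holds for $C=S$ if the models have a common point.*

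**Proof.** Choose $m=O(\varepsilon^{-1}\lg\varepsilon^{-1})$ with $g\lg(2(b+m))\le\varepsilon m$, and let $B=b+2m$. We use induction on $h=h^*(C)$. If $h\le m$, apply (V) to an optimal tree.

Otherwise, follow an optimal tree for $m$ probes, stopping if it reaches a leaf sooner. At depth $m$ we have a set $C_1$ with $h^*(C_1)\le h-m$. Let $P$ consist of these $m$ probes and the points in the record of $C$. Then $C_1$ is the set of *all* models with certain answers on $P$.

Now apply the first part of Corollary 3.5 to $C$ and $P$, using at most $\varepsilon m$ further probes. Each nonempty outcome $C_2\subseteq C_1$ lies in a $b$-cell $C'$ that no point of $P$ splits. Since $C'$ meets $C_1$, it is contained in $C_1$. By induction,
$$V(C_2)\le V(C')\le(1+\varepsilon)(h-m).$$
Rule (V) now gives $V(C)\le m+\varepsilon m+(1+\varepsilon)(h-m)=(1+\varepsilon)h$. □

### 3.3 Waiting for the First Hit

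Until the first Hit, nothing can be forgotten. The initial probes must stab all classes but one, and a small stabbing set is not enough: models that are expensive to classify must also be hit early. We solve this scheduling problem by breaking the library into small groups.

**Lemma 3.7** *There is $K=O(1/\varepsilon^2)$ such that, given $F\subseteq S$, we can find in time $n^{O(K)}$ a set $Z_0$ of at most $\varepsilon s(F)$ points and a collection of nonempty groups $\Gamma\subseteq F$ with these properties. Each group has $s(\Gamma)\le K$, models in different groups are disjoint, and $Z_0$ stabs the models of $F$ that belong to no group.*

**Proof.** By Lemma 3.2(b), the models of diameter at least $r$ that meet a given square of side $r$ can be stabbed by $O(1)$ grid points. Let $q$ be an integer equal to a large constant times $1/\varepsilon$, and repeat the following step while models remain.

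If the remaining models have stabbing number less than $q^2$, they form the last group. Otherwise, take a smallest axis-parallel square such that the remaining models inside it have stabbing number at least $q^2$. It can be found by examining the bounding boxes of at most four models. Scale so that its side is 1.

The remaining models inside the concentric square of side 3 have stabbing number $O(q^2)$. Indeed, those of diameter at least $1/4$ need $O(1)$ points, and each of the others lies in one of $O(1)$ squares of side $1/2$.

Let $R_j$ be the concentric square of side $1+j/q$, for $j=1,\ldots,q$. Call a model *small* if its diameter is less than $1/(4q)$. Small models that meet different boundaries $\partial R_j$ are disjoint and lie in the square of side 3. So for some $j$, the small models meeting $\partial R_j$ can be stabbed by $O(q)$ points. The other models meeting $\partial R_j$ can be stabbed by $O(q)$ grid points. Add all these points to $Z_0$, make a group of the remaining models in the interior of $R_j$, and delete every model that meets $R_j$.

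Each such step adds $O(q)$ points and creates a group of stabbing number at least $q^2$. The stabbing numbers of the groups sum to at most $s(F)$, so $|Z_0|=O(s(F)/q)\le\varepsilon s(F)$. Every stabbing set needed has size $O(q^2)$ and can be found by exhaustive search. □

We also use the theorem of Brönnimann and Goodrich [3]: in a set system of bounded dual VC-dimension that has a cover of size $M\ge2$, a cover of size $O(M\lg M)$ can be found in polynomial time. It applies to covering models by $b$-cells. The records of any $r$ such cells involve at most $br$ points, so by (C) the models show at most $1+(2br+2)^b$ patterns of membership in them. This is less than $2^r$ for large $r$.

**Proof of Theorem 3.1.** Let $h=h^*(S)$. If $h\le h_0$, for a threshold $h_0=O(\varepsilon^{-1}\lg\varepsilon^{-1})$ fixed below, exhaustive recursion finds an optimal tree in time $n^{O(h_0)}$. So assume $h>h_0$.

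Let $p_1,\ldots,p_\tau$ be the probes on the all-Miss path of an optimal tree. Let $S_i$ be a class containing all the models that reach its leaf, and put $F=S\setminus S_i$. These probes stab $F$, so $s(F)\le h$. The algorithm tries all values of $h\le k$ and $i$, and keeps the lowest correct tree it obtains. We analyze the right guess.

*Phases.* Compute $V$ with $B$ as in Theorem 3.6. Put
$$L=\lceil\varepsilon h\rceil,\qquad J=\lceil h/L\rceil\le\lceil1/\varepsilon\rceil,\qquad M=(2h+2)^b.$$
*Phase $j$* consists of the probes $p_t$ with $(j-1)L<t\le jL$. Call a $b$-cell $C$ *$j$-cheap* if
$$V(C)\le(1+\varepsilon)\bigl(h-(j-1)L\bigr).$$

We claim that the models of $F$ missed by phases $1,\ldots,j-1$ can be covered by $M$ cells that are $j$-cheap. Apply (C) to $\{p_1,\ldots,p_\tau\}$. Each model in question is first hit by some $p_t$ with $t>(j-1)L$. All models in its cell $C$ are then first hit by $p_t$, so $h^*(C)\le h-t$. Theorem 3.6 shows that $C$ is $j$-cheap.

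Say that a set of models *passes test $j$* if the algorithm of [3] covers it with at most $M'=O(M\lg M)$ cells that are $j$-cheap. By the claim, every subset of $F$ that is missed by phases $1,\ldots,j-1$ passes test $j$. In particular, $F$ passes test 1.

*Plans.* Apply Lemma 3.7 to $F$. There are at most $s(F)\le h$ groups. A *plan* for a group $\Gamma$ is a sequence of probe sets $Y_1,\ldots,Y_J$ such that

- the sets have total size at most $K/\varepsilon$ and together stab $\Gamma$, and
- for $2\le j\le J$, the set of models of $\Gamma$ missed by $Y_1\cup\cdots\cup Y_{j-1}$ passes test $j$.

All plans can be listed in time $n^{O(K/\varepsilon)}$. We claim that one plan per group can be chosen so that
$$\sum_\Gamma|Y_1|\le L+\varepsilon h,\qquad \sum_\Gamma|Y_j|\le L\quad(2\le j\le J). \tag{2}$$

Let $P_\Gamma$ be the set of probes $p_t$ that hit a model of $\Gamma$. These sets are disjoint for different groups. If $|P_\Gamma|\le K/\varepsilon$, let $Y_j$ be the part of $P_\Gamma$ in phase $j$. Otherwise, let $Y_1$ stab $\Gamma$ with at most $K\le\varepsilon|P_\Gamma|$ points, and leave the other sets empty. In both cases we obtain a plan, and (2) holds.

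The algorithm finds plans satisfying (2) by dynamic programming over the groups. The state is the vector of the $J$ partial sums, which takes $h^{O(1/\varepsilon)}$ values.

*The tree.* Let $Z_j$ be the union of the chosen sets $Y_j$, and add $Z_0$ to $Z_1$. Let $\mathcal D_1$ be the cover of $F$ from test 1. For $j\ge2$, let $\mathcal D_j$ be the union of the covers from test $j$ for the chosen plans. Then $\mathcal D_j$ consists of at most $hM'$ cells, all $j$-cheap, and it covers every model of $F$ missed by $Z_1,\ldots,Z_{j-1}$.

Probe $Z_1,Z_2,\ldots,Z_J$ in order until there is a Hit. If there is none, the class is $S_i$.

Suppose the first Hit occurs in $Z_j$. The models containing that point form a 1-cell. The records of the cells of $\mathcal D_j$ contain $h^{O(1)}$ points in all, so by Corollary 3.5 we can learn all their answers with $O(\lg h)$ probes. We then know which cells of $\mathcal D_j$ contain the model. If none does, the model is not in $F$, and its class is $S_i$. Otherwise we finish with the tree of height at most $V(C)$ for one such cell $C$.

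By (2), the total number of probes is at most
$$2\varepsilon h+jL+O(\lg h)+(1+\varepsilon)\bigl(h-(j-1)L\bigr)\le(1+4\varepsilon)h+O(\lg h).$$
Choose $h_0$ so that the last term is at most $\varepsilon h$ whenever $h>h_0$, and replace $\varepsilon$ by $\varepsilon/5$. The running time is $n^{O(K/\varepsilon)}=n^{O(1/\varepsilon^3)}$. □

**Remark.** Unless FPT = W[1], the exponent must depend on $\varepsilon$. Stabbing unit squares is W[1]-hard [13], and the reduction in [1] makes the optimal height equal to the stabbing number.

## 4 Short Certificates

We now prove Lemma 3.3. The difficulty lies at the corners, where a "Miss" does not reveal which of two edges is responsible for it. We first treat one corner in convenient coordinates.

A *chart* is an affine coordinate system $(u,w)$. Its *core* is $[-1,1]^2$ and its *frame* is $[-2,2]\times[-7,7]$. A *V-function* is a continuous function $\varphi:[-2,2]\to[-7,7]$ that, for some $a\in[-2,2]$, is affine with slope in $[-2,-1]$ on $[-2,a]$ and affine with slope in $[1,2]$ on $[a,2]$. The case $a=2$ represents a single edge.

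A region *fits* the chart with type 0, 1, 2 or 3 if its intersection with the frame is, respectively, empty, the whole frame, $\{w\ge\varphi(u)\}$, or $\{w\le\varphi(u)\}$, for some V-function $\varphi$.

For a finite set $Q$ in the core, we define a set $\operatorname{aux}(Q)$ in the frame. For each ordered pair $p=(u,w)$, $p'=(u',w')$ of points of $Q$, possibly equal, it contains

- the points with abscissa $u$ or $u'$ and height $w+\ell|u-u'|/2$, for all integers $|\ell|\le5$, and
- if $p\ne p'$, the points where the line $pp'$ meets the vertical sides of the frame.

Note that $Q\subseteq\operatorname{aux}(Q)$.

**Lemma 4.1** *Let $X$ fit a chart with type 2 or 3, and let $P$ be a finite subset of the core. There is $Q\subseteq P$, with $|Q|\le20$, such that any $X'$ that fits the chart with the same type and agrees with $X$ on $\operatorname{aux}(Q)$ agrees with $X$ on $P$.*

**Proof.** Let $\varphi$ and $\varphi'$ be the V-functions of $X$ and $X'$, with breakpoints $a$ and $a'$. Call $(u,w)$ *high* for $\varphi$ if $w\ge\varphi(u)$ in type 2, or if $w>\varphi(u)$ in type 3. Otherwise call it *low*. A probe in the frame tells whether its point is high.

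We handle the points of $P$ with $u\le a$ by placing at most ten points in $Q$. The other side is symmetric. Put a rightmost such point in $Q$, and let $u^*$ be its abscissa.

*Step 1: points decided by the column $u=u^*$.* For $p=(u,w)\in P$ with $u\le a$, write $\delta=u^*-u$. Every V-function is 2-Lipschitz. Hence, for any V-function, $p$ is high if $(u^*,w-2\delta)$ is high, and $p$ is low if $(u^*,w+2\delta)$ is low. Call $p$ *settled* if one of these two witnesses applies for $\varphi$. Points with $\delta=0$ are settled.

All the witnesses lie on one vertical line, so the lowest high witness and the highest low witness imply the rest. Put the two corresponding points of $P$ in $Q$. Then $X'$ agrees with $X$ on every settled point.

*Step 2: locating the corner.* If unsettled points remain, put a rightmost one, $p=(u,w)$, in $Q$. Then $\delta>0$ and $|\varphi(u^*)-w|\le2\delta$. Let $y$ be the least number of the form $w+\ell\delta/2$, with $\ell$ an integer, that exceeds $\varphi(u^*)$. Then $|\ell|\le5$ and
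$$\varphi(u^*)<y\le\varphi(u^*)+\delta/2<\varphi(u),$$
because $\varphi$ has slope at most $-1$ on $[u,u^*]$.

Thus $(u^*,y)$ is high and $(u,y)$ is low. Both points are in $\operatorname{aux}(Q)$, so the same holds for $\varphi'$. It follows that $\varphi'(u^*)<\varphi'(u)$, and hence $a'>u$. Both functions are therefore affine on $[-2,u]$, which contains the abscissas of all unsettled points.

*Step 3: a single edge.* Mark the points where lines through two unsettled points meet the left side of the frame. Let $t^-$ be the height of the highest low mark, or $-7$ if there is none. Let $t^+$ be the height of the lowest high mark, or $7$ if there is none. Put in $Q$ at most four points that define these two marks. Then $\varphi(-2)$ and $\varphi'(-2)$ both lie in $[t^-,t^+]$.

No mark lies strictly between $t^-$ and $t^+$. The unsettled points can therefore be ordered so that their slopes, as seen from $(-2,t)$, are nondecreasing for every $t\in[t^-,t^+]$. For each of $\varphi$ and $\varphi'$, the high points form a suffix of this order. Putting the last low point and the first high point for $\varphi$ in $Q$ forces the two suffixes to coincide. □

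Next we show that a fixed grid of probes supplies common charts. Enumerate the charts whose coordinate maps have rational coefficients, and let $\Lambda_\nu=2^{-\nu}\mathbb Z^2\cap D(0,2)$.

**Lemma 4.2** *For every $\sigma>0$, the following holds for all sufficiently large $\nu$. Let $X$ and $X'$ be $\alpha$-well-shaped polygons of diameter at least $\sigma$ that agree on $\Lambda_\nu$. Then each $z\in D(0,1)$ lies in the core of one of the first $\nu$ charts, which $X$ and $X'$ both fit with the same type.*

**Proof.** Suppose there are counterexamples $(X_\nu,X'_\nu,z_\nu)$ for infinitely many $\nu$. Pass to a subsequence with $z_\nu\to z$, and let $D=D(z,\min(1,\alpha\sigma/4))$. By Lemma 3.2(a), $X_\nu$ and $X'_\nu$ coincide in $D$ with wedges $W_\nu$ and $W'_\nu$ whose apices lie in a bounded set. Pass to a further subsequence along which their apices and ray directions converge. The limits $W$ and $W'$ are again wedges.

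Consider a dyadic point of $D$ that is on neither $\partial W$ nor $\partial W'$. For large $\nu$ it belongs to $\Lambda_\nu$, so $W$ and $W'$ agree on it. Each wedge is the closure of its interior, so $W$ and $W'$ coincide in the interior of $D$.

Choose a chart centered at $z$ whose frame lies in the interior of $D$ and avoids every bounding ray of $W$ or $W'$ that does not contain $z$. If $z\notin\partial W$, both wedges fit it with type 0, or both with type 1. If $z$ is a boundary point other than the apex, choose the coordinates so that both wedges are $\{w\ge-\frac32u\}$ in the frame. If $z$ is the apex, choose them so that both are $\{w\ge\frac32|u|\}$ or both are $\{w\le\frac32|u|\}$. This is possible because the angle of a wedge is not $\pi$.

In each case the fit survives small perturbations of the chart and of the wedges. We may therefore take the chart to be rational. For large $\nu$ it is among the first $\nu$ charts, its core contains $z_\nu$, and $X_\nu$ and $X'_\nu$ fit it with the same type. This is a contradiction. □

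**Proof of Lemma 3.3.** Take $\gamma$ from Lemma 3.2(b). Choose $\nu$ so that Lemma 4.2 holds with $\sigma=\gamma/4$, and so that $2^{-\nu}\le\gamma/8$.

For distinct points $o$ and $p$, the *$(o,p)$-coordinates* are given by the orientation-preserving similarity that takes $o$ to $(0,0)$ and $p$ to $(1,0)$. Similarities preserve well-shapedness. Let $G(Q)$ consist of $Q$ and, for each ordered pair $(o,p)$ of distinct points of $Q$, the following points in $(o,p)$-coordinates:

- the grid $\Lambda_\nu$, and
- the set $\operatorname{aux}(Q\cap\text{core})$ for each of the first $\nu$ charts.

If $|Q|$ is bounded, then so is $|G(Q)|$.

Given $X$ and $P$, choose $o\in X\cap P$ and put it in $Q$. Call a point of $P$ *far* if its distance from $o$ exceeds $2\operatorname{diam}X$, and *near* otherwise. We add further points to $Q$ depending only on $X$ and $P$. Below, $X'$ is any $\alpha$-well-shaped polygon that agrees with $X$ on the final $G(Q)$. In particular, $o\in X'$.

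If there are far points, put one closest to $o$, say $p$, in $Q$, and use $(o,p)$-coordinates. Then $X$ lies in the open disk of radius $1/2$ about $o$. Suppose $X'$ contained a far point. Then it would have diameter at least 1 and would contain a point $z$ of the unit circle. By Lemma 3.2(b), it would contain a point of $\Lambda_\nu$ in $D(z,1/2)$, which $X$ misses. Hence $X'$, like $X$, misses every far point.

If there are near points other than $o$, put one farthest from $o$, say $p$, in $Q$, and use $(o,p)$-coordinates. All near points now lie in $D(0,1)$, and $\operatorname{diam}X\ge1/2$. By Lemma 3.2(b), $X\cap D(0,1/2)$ contains a disk of radius $\gamma/2$, and hence two points of $\Lambda_\nu$ at distance at least $\gamma/4$. So both $X$ and $X'$ have diameter at least $\sigma$.

For each of the first $\nu$ charts that $X$ fits with type 2 or 3, add to $Q$ the points that Lemma 4.1 provides for the part of $P$ in its core. By Lemma 4.2, each near point lies in the core of one of the first $\nu$ charts that $X$ and $X'$ fit with the same type. They agree at that point, trivially for types 0 and 1, and by Lemma 4.1 for types 2 and 3.

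Thus $X'$ agrees with $X$ on all of $P$, and $|Q|\le b_0=3+20\nu$. □

## 5 Conclusions

For well-shaped polygons, and in particular for libraries of posed copies of fixed templates, minimum-height probe trees for concept classes have a polynomial-time approximation scheme. Unless FPT = W[1], fat convex polygons with nearly flat corners have none, although stabbing them does. Several questions remain.

- Is there an approximation scheme for disks of arbitrary radii? Our certificates rely on straight edges.
- Triangles satisfying (W1) are well-shaped, while convex pentagons satisfying (W1) are hard. What happens for convex quadrilaterals?
- Does Lemma 3.3 extend to similar copies of a fixed polyhedron in three dimensions?
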